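\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\kz}{\mathbin{\dot{\otimes}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Learning Kronecker-Structured Markov Random Fields from One Sample, in Polynomial Time and at Any Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kronecker graphical lasso of Tsiligkaridis, Hero and Zhou estimates the precision matrix of a $p\times f$ Gaussian array from $n$ samples with squared Frobenius error $O((p+f)\log\max(p,f,n)/n)$. Its analysis requires Gaussian data, a single positive definite Kronecker product, and bounded spectra. We show that none of these is essential. We consider Markov random fields whose interaction matrix is a sum of Kronecker products of unknown sparse factors. These include Ising models at every fixed temperature, with no assumption of correlation decay. When $p$ and $f$ are comparable, we give a polynomial time algorithm that estimates the interaction matrix to any fixed accuracy per site from one sample. If no Kronecker component is negligible, the algorithm attains the rate above, which is minimax optimal, and it recovers the row and column graphs exactly when their edges are not too weak. The main tool is deterministic. On any data with bounded fourth moments, enumerating a constant number of seeds and rounding a semidefinite program yields a model that fits almost as well as the best sparse Kronecker sum, and whose description length is an arbitrarily small fraction of the size of the data.
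\end{abstract}

\section{Introduction}
Many data sets consist of one matrix whose rows and columns are both dependent, such as users and films, or individuals and genetic markers. Allen and Tibshirani \cite{AT} modeled such a $p\times f$ array as Gaussian, with precision matrix $X_0\otimes Y_0$ and sparse factors. Tsiligkaridis, Hero and Zhou \cite{THZ} analyzed the corresponding alternating estimator, KGlasso. With $M=\max(p,f,n)$, they obtained the Frobenius error rate
\begin{equation}\label{rate}
O_P\left(\sqrt{(p+f)\log M/n}\right)
\end{equation}
for $\max(p/f,f/p)\log M=o(n)$. The principle behind this rate is that the columns serve as additional samples for the row factor, and conversely. Later work reached $n=1$ for Gaussian Kronecker products \cite{Gemini} and Kronecker sums \cite{Tera}, removed eigenvalue conditions for dense products \cite{FORW,HC}, and treated sums of dense products with replicated data \cite{TH}. See \cite{survey} for a survey.

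This paper asks whether the principle holds, with an efficient algorithm, for Kronecker-structured dependence in general. Ratings and genotypes are discrete, and their dependence need not be weak or described by one product. The basic example is the Ising model on the $pf$ entries of the array,
\begin{equation}\label{ising}
\PP(z)\propto\exp\left(\tfrac12z^TJ_0z\right),\qquad z\in\{-1,1\}^{pf},\qquad J_0=\sum_aX_a\otimes Y_a .
\end{equation}
Here the $X_a$ are supported on an unknown row graph and the $Y_a$ on an unknown column graph.

Two obstacles arise. First, there is no natural starting point. KGlasso can start from the identity because a positive definite factor has a large trace, whereas the factors in (\ref{ising}) may all have zero diagonal. Indeed, (\ref{ising}) contains the problem of matching two correlated random bipartite graphs. For random graph matching at an arbitrarily small constant correlation, polynomial time algorithms were first found by Ding and Li \cite{DL1,DL2}, and recently for geometric graphs in \cite{HJLL}. Those analyses use the specific random model. Second, at low temperature the field can have long-range order. Its covariance can then have norm of order $pf$, and the concentration inequalities used for Gaussian Kronecker models are unavailable.

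The literature on Ising models covers two neighboring cases. A bounded degree graph can be learned efficiently at any temperature from order $\log(pf)$ independent samples \cite{Bresler,KM}. With one sample, a line of work beginning with Chatterjee \cite{Chatterjee} led to the theorem of Dagan {\it et al} \cite{DDDK}, which bounds the error of maximum pseudolikelihood by the metric entropy of the model class. That theorem is the closest earlier result, and it shows that (\ref{ising}) is learnable by exhaustive search. It gives efficient algorithms for convex classes, such as the span of a few known matrices. The class (\ref{ising}) is not convex. To our knowledge, no polynomial time algorithm was known for it from one sample, even with one Kronecker term.

The main contribution is such an algorithm. It applies to a class of random fields that contains Ising models, their analogues with bounded spins, and Gaussian models. The sample size condition is $n\ge c\max(p/f,f/p)$ for an arbitrarily small fixed $c>0$, so one sample suffices for comparable dimensions. Theorem \ref{thm:cons} gives squared error $\epsilon pf$ for every fixed $\epsilon>0$, with no condition on the number or size of the Kronecker terms beyond a bound on their total weight. Theorem \ref{thm:rate} gives the rate (\ref{rate}) when no component is negligible, and Corollary \ref{cor:graph} recovers both graphs.

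The idea is as follows. Optimization over dense factors of bounded spectral norm is tractable, but two dense factors have as many parameters as a square array has entries, so they overfit. They miss by only a constant factor, however. Guessing a constant number of true edges discards all but a fraction $\delta$ of the entries of each factor. We optimize over the remaining entries, with a loss in the objective that does not depend on $\delta$. For small $\delta$ the result cannot overfit, and the local randomness of the field forces it to be close to $J_0$.

Several ingredients are borrowed. Exhaustive sampling for assignment problems is due to Arora, Frieze and Kaplan \cite{AFK}, who use logarithmically many seeds and quasipolynomial time. Constantly many seeds are enumerated in \cite{AKS,DL1}. The semidefinite program and its rounding follow the treatment of the noncommutative Grothendieck inequality by Naor, Regev and Vidick \cite{NRV}. Learning through a compressed hypothesis outside the model is the Occam principle of \cite{BEHW}. The statistical lemma adapts the conditioning argument of \cite{DDDK} to Besag's coding sets \cite{Besag}, and the final refinement uses the relaxed greedy method of Jones \cite{Jones}.

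\subsection{Outline}
Section \ref{sec:not} fixes notation and Section \ref{sec:frame} defines the model and the loss. Section \ref{sec:alg} presents the algorithm, and Section \ref{sec:conv} gives its deterministic guarantees. Consistency is stated in Section \ref{sec:cons}, and the optimal rate and graph recovery in Section \ref{sec:rate}. Section \ref{sec:ex} contains examples. Proofs are in the appendices.

\section{Notation}\label{sec:not}
Let $N=pf$. We identify $z\in\RR^N$ with the $p\times f$ matrix $Z$ whose rows it lists, so that $(X\otimes Y)z$ corresponds to $XZY^T$. The $N$ coordinates are called sites, and $\be_i$ is a standard basis vector. For $n$-tuples $r=(r_t)$ and $z=(z_t)$ of vectors in $\RR^N$, put $\langle r,z\rangle_n=(nN)^{-1}\sum_tr_t^Tz_t$, with norm $\|\cdot\|_n$. Matrices and scalar functions act on tuples termwise.

We write $\|X\|_2$ for the spectral norm, $|X|_1$ for the sum of the absolute entries, and $w(X)$ for the largest $\ell_1$ norm of a row or column. Thus $\|X\|_2\le w(X)$. For $m\times m$ matrices, $\langle X,X'\rangle_\circ=m^{-1}\tr(X^TX')$, and $\|X\|_\circ=m^{-1/2}\|X\|_F$. The $f\times f$ blocks of an $N\times N$ matrix $J$ are $J(i,i')$. The Kronecker product with its diagonal removed is
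\[
X\kz Y=X\otimes Y-\diag(X)\otimes\diag(Y),\qquad\text{so}\qquad\|X\kz Y\|_2\le2\|X\|_2\|Y\|_2 .
\]
Every $J$ has a Kronecker singular value decomposition $J=\sum_a\sigma_aU_a\otimes V_a$, where $\sigma_a>0$ and the families $(U_a)$ and $(V_a)$ are orthonormal for $\langle\cdot,\cdot\rangle_\circ$. It is the ordinary decomposition of a rearrangement of $J/\sqrt N$ \cite{VLP}.

One constant $\kappa\ge1$, fixed but arbitrarily large, bounds all parameters of the model. The positive constants $c,C$ and those in $O(\cdot)$ depend only on $\kappa$ unless a subscript says otherwise. Running times count real arithmetic operations. Eigendecompositions and convex minimization in a bounded number of variables are treated as polynomial time primitives.

\section{Pseudolikelihood Framework}\label{sec:frame}
We observe independent copies $z_1,\dots,z_n$ of a random field $\mathbf z\in\RR^N$. The parameter is an $N\times N$ matrix $J_0$ with zero diagonal, not necessarily symmetric. A known continuously differentiable link $g$ satisfies $|g(0)|\le\kappa$ and $1/\kappa\le g'\le\kappa$.

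\begin{assumption}[Local randomness]\label{a1}
For each site $u$, the residual $\xi_u=\mathbf z_u-g((J_0\mathbf z)_u)$ satisfies
\[
\E[\xi_u\mid\mathbf z_{-u}]=0,\qquad\E[\xi_u^2\mid\mathbf z_{-u}]\ge1/\kappa,\qquad\E[e^{s\xi_u}\mid\mathbf z_{-u}]\le e^{\kappa s^2/2}\quad(s\in\RR).
\]
The sites can be partitioned into at most $\kappa$ sets $I$ such that the variables $\mathbf z_u$, $u\in I$, are independent given $\mathbf z_{I^c}$.
\end{assumption}

\begin{assumption}[Kronecker width]\label{a2}
$J_0$ has Kronecker width at most $\kappa$, meaning that it is a finite sum $\sum_aX_a\otimes Y_a$ with $\sum_aw(X_a)w(Y_a)\le\kappa$. The dimensions satisfy $f\le p\le\kappa nf$.
\end{assumption}

The partition need not be known. Any proper coloring of the conditional independence graph provides one. Section \ref{sec:ex} verifies both assumptions for (\ref{ising}) at every temperature.

Call the data $z=(z_t)$ \emph{$\kappa$-regular} if
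\begin{equation}\label{regular}
\max_i\frac1{nf}\sum_{t,j}[Z_t]_{ij}^4\le\kappa^4,\qquad\max_j\frac1{np}\sum_{t,i}[Z_t]_{ij}^4\le\kappa^4 .
\end{equation}
Denote this event by $\cE$. It implies $\|z\|_n\le\kappa$, and it always holds for spins in $[-1,1]$.

With $\psi(s)=\int_0^sg$, define the loss and the residual by
\[
\ell(J)=\frac1{nN}\sum_{t,u}\big[\psi((Jz_t)_u)-z_{t,u}(Jz_t)_u\big],\qquad r(J)=z-g(Jz).
\]
For exponential families with their canonical link, $\ell$ is the negative log-pseudolikelihood up to normalization. Taylor's formula gives
\begin{equation}\label{taylor}
\frac1{2\kappa}\|\Delta z\|_n^2\le\ell(J+\Delta)-\ell(J)+\langle r(J),\Delta z\rangle_n\le\frac\kappa2\|\Delta z\|_n^2 .
\end{equation}

\section{Seeded Kronecker Lasso}\label{sec:alg}
The seeded Kronecker lasso (SKL) adds one Kronecker product at a time. To choose the next one, it seeks a large value of the bilinear form
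\[
B(X,Y)=\langle r,(X\kz Y)z\rangle_n .
\]
Let $\phi(X)=X(I+X^TX)^{-1}$, which maps each singular value $s$ to $s/(1+s^2)\le1/2$. The factors will come from the sets
\[
\cC_m(\delta)=\big\{\phi(X):X\in\RR^{m\times m},\ \|X\|_\circ\le1,\ X\text{ has at most }\delta m^2\text{ nonzero entries or rank at most }\sqrt m\big\}.
\]
These sets do not depend on the data.

The routine $\textsc{Search}(r,z;\theta,\delta)$ uses $\zeta=\theta/45$, $K=\lceil(14/(\zeta\delta))^4\rceil$ and $\tau=60/\theta$. It has four steps.
\begin{enumerate}
\item Let $\Pi$ and $\Pi'$ project onto $K$ leading eigenvectors of $\sum_tR_tR_t^T$ and $\sum_tR_t^TR_t$, respectively.
\item A \emph{seed} is a pair $(j,y)$ with $j\le f$ and $y\in\{0,\pm\be_l,\pm\Pi'\be_l:l\le f\}$. For every sequence of $K$ seeds $(j_s,y_s)$, form
\begin{align}
\hat A&=\frac1{nK}\sum_{s,t}(I-\Pi)R_ty_s(Z_t\be_{j_s})^T,\label{Ahat}\\
\Omega&=\{(i,i'):|\hat A_{ii'}|>\zeta,\text{ or }i=i',\text{ or }\|\Pi\be_{i'}\|>\zeta\}.\nonumber
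\end{align}
If $|\Omega|\le\delta p^2$, put the space of matrices supported on $\Omega$ in the \emph{row list}. Add the space $\{X:\Pi X=X\}$ to this list. Form the \emph{column list} in the same way from the transposed arrays.
\item For every $\mathcal X$ in the row list and $\mathcal Y$ in the column list, maximize $\sum_sB(X_s,Y_s)$, to within $\theta/30$, over finite sequences $(X_s,Y_s)\in\mathcal X\times\mathcal Y$ subject to
\begin{equation}\label{sdp}
\sum_sX_sX_s^T\preceq I,\quad\sum_sX_s^TX_s\preceq I,\quad\sum_sY_sY_s^T\preceq I,\quad\sum_sY_s^TY_s\preceq I .
\end{equation}
This is a semidefinite program in the sum of the outer products of the vectors $(X_s,Y_s)$. At most $p^2+f^2$ terms are needed.
\item For every sign vector $\varepsilon$ in a four-wise independent family of polynomial size \cite{ABI}, put $X=\sum_s\varepsilon_sX_s$ and $Y=\sum_s\varepsilon_sY_s$. If $\|X\|_\circ,\|Y\|_\circ\le\tau$, record $(\phi(X/\tau),\phi(Y/\tau))$. Return a recorded pair that maximizes $B$.
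\end{enumerate}
Each list has at most $1+(5p^2)^K$ members. Hence the running time is polynomial in $n,p,f$ for fixed $\theta$ and $\delta$.

\begin{algorithm}
\caption{Seeded Kronecker Lasso (SKL)}\label{alg1}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $z$, $\kappa$, and $\theta,\delta\in(0,1]$. Set $\lambda=3\cdot10^{-5}\kappa^4\theta^3$, $m=0$, $\tilde J=0$.
\STATE If $z$ is not $\kappa$-regular, \textbf{output} $\tilde J$ and stop.
\LOOP
\STATE $(X,Y)\leftarrow\textsc{Search}\big(r(\tilde J)/(6\kappa^3),\,z/\kappa;\,\theta,\delta\big)$
\STATE If $\langle r(\tilde J),(X\kz Y)z\rangle_n<2\lambda$, \textbf{output} $\tilde J$ and stop.
\STATE $m\leftarrow m+1$, \ $Q_m\leftarrow X\kz Y$
\STATE $\tilde J\leftarrow\sum_{s\le m}\beta_sQ_s$, where $\beta$ minimizes $\ell(\sum_s\beta_sQ_s)+\lambda\|\beta\|_1$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\section{Convergence of SKL Iterations}\label{sec:conv}
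The two results of this section use no probability model. In both, $p$ and $f$ exceed a constant depending on $\theta$ and $\delta$.

\begin{theorem}\label{thm:search}
Let $\|r\|_n\le1$ and let $z$ be $1$-regular. Then $\textsc{Search}(r,z;\theta,\delta)$ returns $(X,Y)\in\cC_p(\delta)\times\cC_f(\delta)$. If $B(X_0,Y_0)\ge\theta$ for some $X_0,Y_0$ with $w(X_0),w(Y_0)\le1$, then
\[
B(X,Y)\ge10^{-5}\theta^3 .
\]
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:search}.\end{IEEEproof}

The lower bound does not involve $\delta$. Decreasing $\delta$ costs only running time. The same is therefore true of the complete algorithm.

\begin{theorem}\label{thm:iter}
On $\kappa$-regular data, Algorithm \ref{alg1} stops with $m\le4\kappa^6/\lambda^2$ and $\|\beta\|_1\le2\kappa^3/\lambda$. Its output satisfies
\[
\ell(\tilde J)\le\ell(J)+6\kappa^5\theta
\]
for every $J$ with zero diagonal and Kronecker width at most $\kappa$.
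\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:iter}.\end{IEEEproof}

Thus SKL competes with the global optimum over the model class, and it needs no initial estimate.

\section{High Dimensional Consistency of SKL}\label{sec:cons}
\begin{theorem}\label{thm:cons}
For every $\kappa$ and $\epsilon>0$ there are positive $\theta,\delta,c_\epsilon,f_0$ with the following property. If Assumptions \ref{a1} and \ref{a2} hold and $f\ge f_0$, then Algorithm \ref{alg1} runs in polynomial time and
\[
\|\tilde J-J_0\|_F^2\le\epsilon\,pf
\]
with probability at least $1-\PP(\cE^c)-\exp(-c_\epsilon npf)$.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:cons}.\end{IEEEproof}

Taking $n=1$ and $f\le p\le\kappa f$ gives the single sample statement. For comparison, $\|J_0\|_F^2$ has order $pf$ when a constant fraction of the sites have an interaction of constant size.

\begin{remark}
The guarantee tolerates corruption. If $z$ and $z'$ are both $\kappa$-regular and $\|J\|_2\le b$, $b\ge1$, then their losses at $J$ differ by at most $Cb^2\|z-z'\|_n$. So the proof still applies when SKL is run on $z'$ and $\|z-z'\|_n$ is below a constant depending on $\kappa$ and $\epsilon$. For bounded spins, an adversary may therefore change a small constant fraction of the entries.
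\end{remark}

\section{Optimal Rate and Graph Recovery}\label{sec:rate}
\subsection{MSE convergence rate}
\begin{assumption}[Sparse, non-negligible components]\label{a3}
There are graphs $G$ on the rows and $H$ on the columns, of maximum degree at most $\kappa$, such that the off-diagonal entries of every $X_a$ are supported on $G$ and those of every $Y_a$ on $H$. All nonzero Kronecker singular values of $J_0$ are at least $1/\kappa$.
\end{assumption}

For an integer $D$, let $\cS(D)$ consist of the square matrices with at most $D$ nonzero entries in each row and column, all in $[-D,D]$. Let $P_D$ denote a nearest point map onto $\cS(D)$ in Frobenius norm. Each entry is either set to zero or clipped to $[-D,D]$, and the best support is a maximum weight bipartite subgraph of degree at most $D$. Hence $P_D$ can be computed by minimum cost flow.

Algorithm \ref{alg2} refines the SKL estimate. Its constants $D,D',L,\mu$ depend only on $\kappa$ and are chosen in Appendix \ref{app:rate}. Like KGlasso, each step compresses the data against a fixed factor and sparsifies the result. Line 7 minimizes a linear function plus $L\|W\|_\circ^2$, so it takes one application of $P_{D'}$ for each fixed factor.

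\begin{algorithm}
\caption{Sparse Refinement}\label{alg2}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $z$ and $J=\tilde J$.
\FOR{$\lceil\log_2(nN)\rceil$ rounds}
\STATE Write $J=\sum_a\sigma_aU_a\otimes V_a$ and keep the indices with $\sigma_a>1/(2\kappa)$. If there are none, \textbf{output} $0$ and stop.
\STATE $\hat X_a\leftarrow P_D(U_a)$, \ $\hat Y_a\leftarrow P_D(V_a)$, \ $J^{(0)}\leftarrow\sum_a\sigma_a\hat X_a\kz\hat Y_a$, \ $J\leftarrow J^{(0)}$
\FOR{$\lceil\mu^{-2}\rceil$ steps}
\STATE $J'\leftarrow(1-\mu)J+\mu J^{(0)}$
\STATE Choose $Q=W\kz\hat Y_a$ or $Q=\hat X_a\kz W$, with $W\in\cS(D')$, to minimize $L\|W\|_\circ^2-\langle r(J'),Qz\rangle_n$.
\STATE $J\leftarrow J'+Q$
\ENDFOR
\ENDFOR
\STATE \textbf{Output:} $\hat J=J$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rate}
Let Assumptions \ref{a1}--\ref{a3} hold and let $f\ge f_0(\kappa)$. Run Algorithm \ref{alg1} with a sufficiently small $\epsilon=\epsilon(\kappa)$, and then Algorithm \ref{alg2}. The total time is polynomial, and with probability at least $1-\PP(\cE^c)-C/M$,
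\[
\|\hat J-J_0\|_F\le C\sqrt{\frac{(p+f)\log M}{n}} .
\]
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:rate}.\end{IEEEproof}

The next bound shows that this rate is minimax optimal whenever $n$ is at most polynomial in $p$.

\begin{proposition}\label{prop:lower}
Let $\kappa$ exceed an absolute constant, and let $f_0(\kappa)\le f\le p\le\kappa nf$. For every estimator there is an Ising model satisfying Assumptions \ref{a1}--\ref{a3} under which its squared Frobenius error is at least $c\,p\log p/n$ with probability at least $1/2$.
\end{proposition}
\begin{IEEEproof}See Appendix \ref{app:lower}.\end{IEEEproof}

\subsection{Recovery of the row and column graphs}
For rows $i\ne i'$, define the interaction strength $\omega_{ii'}=\|J_0(i,i')\|_\circ$. Define column strengths symmetrically. Put
\[
\alpha_*^2=\frac{(p+f)\log M}{npf}.
\]
Since $M\le\kappa nf$, we have $\alpha_*\to0$ as $f\to\infty$.

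\begin{corollary}\label{cor:graph}
Under the hypotheses of Theorem \ref{thm:rate}, all row and column strengths can be estimated in polynomial time to within $C\alpha_*^{1/4}$, with probability at least $1-\PP(\cE^c)-C/M$. If every nonzero strength exceeds twice this bound, thresholding recovers both graphs exactly.
\end{corollary}
\begin{IEEEproof}See Appendix \ref{app:graph}.\end{IEEEproof}

\subsection{Discussion}
The proofs never estimate the covariance of the field. At low temperature an observed array may contain a frozen pattern, and \textsc{Search} may return factors that describe this pattern and have nothing to do with $J_0$. Such a step does no harm, because it lowers the loss and only a bounded number of steps can occur. When SKL stops, it predicts each entry from the others nearly as well as $J_0$ does. Every entry also carries fresh noise. Lemma \ref{lem:stat} shows that a predictor of low complexity can perform this well only by responding to that noise as $J_0$ does.

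The seeds are needed only when data are scarce. If $nf/p$ exceeds a constant depending on $\kappa$ and $\epsilon$, the proof of Theorem \ref{thm:cons} works with $\delta=1$. Each list can then be replaced by the full matrix space, and the exponent of the running time of Algorithm \ref{alg1} is an absolute constant.

\section{Examples}\label{sec:ex}
\subsection{Example 1: Bounded spins at any temperature}
Let $\nu$ be a known nondegenerate probability measure on $[-1,1]$, and let $\mathbf z$ have density proportional to $\exp(z^TJ_0z/2)$ with respect to $\nu^{\otimes N}$. Suppose that $J_0$ is symmetric, has zero diagonal, and has Kronecker width at most $w_0$, with factors supported on graphs of degree at most $d$. The constants $w_0$ and $d$ are arbitrary. The Ising model (\ref{ising}) is the case of $\nu$ uniform on $\{-1,1\}$.

Given the other sites, $\mathbf z_u$ has the exponential tilt of $\nu$ with parameter $h=(J_0\mathbf z)_u\in[-w_0,w_0]$. Let $g(h)$ be its mean. Then $g'(h)$ is its variance, which is bounded above and below on this interval. Extend $g$ affinely outside the interval. Hoeffding's lemma gives the sub-Gaussian bound, and a product of proper colorings of the two graphs partitions the sites into at most $(d+1)^2$ sets. So Assumptions \ref{a1} and \ref{a2} hold for a suitable $\kappa$ whenever $p/(nf)$ is bounded, and $\PP(\cE^c)=0$.

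For instance, if $X$ and $Y$ are adjacency matrices of paths in unknown orders, then $\beta X\otimes Y$ is the ferromagnet on two copies of a diagonal square lattice. The results apply on both sides of its phase transition and at the critical point.

\subsection{Example 2: Bipartite graph matching}
Let $U$ be a uniform $m\times m$ sign matrix. Let $V_{\pi(i)\pi'(j)}$ equal $U_{ij}$ with probability $(1+\rho)/2$ and $-U_{ij}$ otherwise, independently, for unknown permutations $\pi,\pi'$. Place $U$ and $V$ in the diagonal blocks of a $2m\times2m$ array, and fill the other blocks with independent signs. The array is an Ising sample with
\[
J_0=\beta(X\otimes Y+X^T\otimes Y^T),\qquad\tanh\beta=\rho,\quad X=\sum_i\be_i\be_{m+\pi(i)}^T,\quad Y=\sum_j\be_j\be_{m+\pi'(j)}^T .
\]
Both $\E ZZ^T$ and $\E Z^TZ$ are multiples of the identity, so the usual first compression step carries no signal. Corollary \ref{cor:graph} recovers both permutations for every fixed $\rho\in(0,1)$.

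As $\rho\to0$, Assumption \ref{a3} fails. Ding, Du and Li \cite{DDL} give low-degree evidence that the analogous problem for Erd\H{o}s--R\'enyi graphs is then hard. This suggests that a condition of this kind is needed in Theorem \ref{thm:rate}. We do not prove a hardness result.

\subsection{Example 3: Gaussian fields}
A Gaussian field with precision matrix $\Theta_0$ has $g(s)=s$ and $J_0=I-\diag(\Theta_0)^{-1}\Theta_0$. Assumption \ref{a1} holds if the degrees are bounded and the diagonal of $\Theta_0$ is bounded above and below. In the KGlasso model, $J_0$ has two Kronecker terms. If the marginal variances are bounded and $\|\Theta_0^{-1}\|_2=o(\sqrt{nf}/\log p)$, Gaussian concentration for the $\ell_4$ norms in (\ref{regular}) gives $\PP(\cE^c)\to0$ for a suitable $\kappa$. Thus the condition number may grow polynomially.

\section{Conclusion}
The rows and columns of one array can replace independent samples well beyond the Gaussian Kronecker product model. Sums of sparse Kronecker interactions can be learned in polynomial time from local randomness alone, at any temperature, and the KGlasso rate is retained when no component is negligible.

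These are results about polynomial time solvability. With one sample the exponent depends on $\kappa$ and is very large, and we make no claim of practical speed. We also leave open the case of a very unbalanced array, where $p/(nf)$ is unbounded.

\appendices

\section{Proof of Theorem \ref{thm:search}}\label{app:search}
\begin{IEEEproof}
Every listed space consists of matrices with a fraction at most $\delta$ of nonzero entries, or of rank at most $K\le\sqrt{\min(p,f)}$. So all recorded pairs lie in $\cC_p(\delta)\times\cC_f(\delta)$.

A signed partial permutation is a matrix with entries in $\{0,\pm1\}$ and at most one nonzero entry in each row and column. A doubly substochastic matrix is a convex combination of partial permutation matrices, by the Birkhoff--von Neumann theorem. Restoring signs, every matrix with $w\le1$ is a convex combination of signed partial permutations. By bilinearity we may assume that $X_0$ and $Y_0$ are of this form.

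\emph{Step 1: replacing one factor.} Let $\|Y\|_2\le1$, and suppose that every column of $Y$ is of the form $0$, $\pm\be_l$ or $\pm\Pi'\be_l$. We claim that some space in the row list contains a matrix $X_1$ with $\|X_1\|_2\le1$, with columns of the form $0$, $\pm\be_l$ or $\pm\Pi\be_l$, and with
\begin{equation}\label{replace}
B(X_1,Y)\ge\tfrac12\big(B(X_0,Y)-3\zeta\big).
\end{equation}

Put $\tilde R_t=(I-\Pi)R_tY$ and
\[
A=\frac1{nf}\sum_t\tilde R_tZ_t^T=\frac1f\sum_jA^{(j)},\qquad A^{(j)}=\frac1n\sum_t(\tilde R_t\be_j)(Z_t\be_j)^T .
\]
For every $X$ we have $\langle r,((I-\Pi)X\otimes Y)z\rangle_n=\langle X,A\rangle_\circ$. The matrix $\sum_tR_tR_t^T$ has trace at most $nN$, so the concatenation $[\tilde R_1\cdots\tilde R_n]$ has spectral norm at most $\sqrt{nN/K}$. The concatenation $[Z_1\cdots Z_n]$ has Frobenius norm at most $\sqrt{nN}$. Hence
\begin{equation}\label{Asmall}
\|A\|_F\le pK^{-1/2},\qquad|A|_1\le p^2K^{-1/2}.
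\end{equation}

Draw $j_1,\dots,j_K$ independently and uniformly, and use the seeds $(j_s,Y\be_{j_s})$. Then (\ref{Ahat}) reads $\hat A=K^{-1}\sum_sA^{(j_s)}$. Define
\[
a_{ij}=\frac1n\sum_t[\tilde R_t]_{ij}^2,\qquad\bar a_i=\frac1f\sum_ja_{ij},\qquad b_{i'j}=\frac1n\sum_t[Z_t]_{i'j}^2 .
\]
We have $|A^{(j)}_{ii'}|\le\sqrt{a_{ij}b_{i'j}}$ and $p^{-1}\sum_i\bar a_i\le1$. Regularity and Jensen's inequality give $f^{-1}\sum_jb_{i'j}^2\le1$.

Split $A^{(j)}_{ii'}$ according to whether $b_{i'j}\le\sqrt K$. For uniform $j$, the first part has second moment at most $\sqrt K\bar a_i$. By Cauchy--Schwarz, the second part has absolute mean at most $K^{-1/4}\sqrt{\bar a_i}$. Therefore
\[
\E|\hat A_{ii'}-A_{ii'}|\le3K^{-1/4}\sqrt{\bar a_i}.
\]
Together with (\ref{Asmall}), this shows that some sequence of seeds satisfies
\begin{equation}\label{goodseed}
\frac{|\hat A|_1}{p^2}+\frac1p\sum_{i,i'}|[X_0]_{ii'}|\,|\hat A_{ii'}-A_{ii'}|\le7K^{-1/4}\le\frac{\zeta\delta}2 .
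\end{equation}
At most $K/\zeta^2$ indices have $\|\Pi\be_{i'}\|>\zeta$. For this sequence and large $p$, it follows that $|\Omega|\le\delta p^2/2+p+Kp/\zeta^2\le\delta p^2$. So its space is in the row list.

Let $X'$ be the restriction of $X_0$ to $\Omega$, and let $X''=X_0-X'$. Then
\[
X_0=X'+\Pi X''+(I-\Pi)X''.
\]
Since $|\hat A_{ii'}|\le\zeta$ outside $\Omega$, (\ref{goodseed}) gives $|\langle X'',A\rangle_\circ|\le2\zeta$. The $i'$th diagonal entry of $(I-\Pi)X''$ is $-(\Pi\be_{i'})^TX''\be_{i'}$. It vanishes if $\|\Pi\be_{i'}\|>\zeta$, and otherwise has absolute value at most $\zeta$. Thus $|B((I-\Pi)X'',Y)|\le3\zeta$. One of $X'$ and $\Pi X''$ now satisfies (\ref{replace}), and both have the other required properties.

\emph{Step 2: replacing both factors.} Apply Step 1 with $Y=Y_0$ to obtain $X_1$. Then apply it to the transposed arrays, with $X_1$ as the fixed factor, to replace $Y_0$. This gives $X_1,Y_1$ in listed spaces, of spectral norm at most one, with
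\[
B(X_1,Y_1)\ge(\theta-9\zeta)/4=\theta/5 .
\]
The single pair $(X_1,Y_1)$ satisfies (\ref{sdp}). So for these spaces the routine finds a feasible sequence of value at least $\theta/6$.

\emph{Step 3: rounding.} Let $\E$ now average over the signs. Then $\E B(X,Y)\ge\theta/6$ and $\E XX^T\preceq I$. By four-wise independence,
\[
\E(XX^T)^2=\Big(\sum_sX_sX_s^T\Big)^2+\sum_{s\ne s'}X_sX_{s'}^TX_{s'}X_s^T+\sum_{s\ne s'}(X_sX_{s'}^T)^2\preceq3I .
\]
Indeed, the first two terms are each at most $I$ by (\ref{sdp}). The third is at most the second, because $F^2+(F^T)^2\preceq FF^T+F^TF$ for $F=X_sX_{s'}^T$. The same bounds hold for $X^T$, $Y$ and $Y^T$.

For any random matrices $U,V$,
\begin{equation}\label{cs}
|\E B(U,V)|\le2\|\E UU^T\|_2^{1/2}\|\E V^TV\|_2^{1/2}.
\end{equation}
To see this, write $\tr(R_t^TUZ_tV^T)$ as the Frobenius inner product of $U^TR_t$ and $Z_tV^T$, and apply Cauchy--Schwarz. For the diagonal correction, use $\E U_{ii}^2\le\|\E UU^T\|_2$ and $\E V_{jj}^2\le\|\E V^TV\|_2$.

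Let $X_\tau=\tau\phi(X/\tau)$. A singular value $s$ of $X$ is reduced by at most $s^2/(2\tau)$, so
\[
X_\tau X_\tau^T\preceq XX^T,\qquad(X-X_\tau)(X-X_\tau)^T\preceq(XX^T)^2/(4\tau^2).
\]
The corresponding bounds hold for $Y^T$. Applying (\ref{cs}) to $(X-X_\tau,Y)$ and to $(X_\tau,Y-Y_\tau)$ gives $\E B(X_\tau,Y_\tau)\ge\theta/6-4/\tau$.

Finally, $\E\|X\|_\circ^4\le p^{-1}\tr\E(XX^T)^2\le3$, and likewise for $Y$. So a sign vector is discarded with probability at most $6/\tau^4$. Since $|B(X_\tau,Y_\tau)|\le\tau^2/2$, discarded vectors contribute at most $3/\tau^2\le1/\tau$ to the mean. Some retained vector therefore has $B(X_\tau,Y_\tau)\ge\theta/6-5/\tau=\theta/12$. Its recorded pair has value at least $\theta/(12\tau^2)\ge10^{-5}\theta^3$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:iter}}\label{app:iter}
\begin{IEEEproof}
We have $\ell(0)=0$ and $\|r(0)\|_n\le2\kappa$. By (\ref{taylor}),
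\[
\ell(J)\ge\frac1{2\kappa}\|Jz\|_n^2-2\kappa\|Jz\|_n\ge-2\kappa^3 .
\]
The penalized objective is at most zero at every iterate. Hence $\|\beta\|_1\le2\kappa^3/\lambda$, $\|\tilde Jz\|_n\le4\kappa^2$ and $\|r(\tilde J)\|_n\le6\kappa^3$. So Theorem \ref{thm:search} applies to each call.

An accepted matrix $Q$ has $\|Q\|_2\le1/2$ and $\langle r(\tilde J),Qz\rangle_n\ge2\lambda$. By (\ref{taylor}), giving it the coefficient $\lambda/\kappa^3$ lowers the penalized objective by at least $\lambda^2/(2\kappa^3)$. This proves the bound on $m$.

At termination, Theorem \ref{thm:search} and the value of $\lambda$ imply $\langle r(\tilde J),(X\kz Y)z\rangle_n\le6\kappa^4\theta\,w(X)w(Y)$ for all $X,Y$. If $J=\sum_aX_a\otimes Y_a$ has zero diagonal, then $J=\sum_aX_a\kz Y_a$. Thus $\langle r(\tilde J),Jz\rangle_n\le6\kappa^5\theta$. Optimality of $\beta$ under rescaling gives $\langle r(\tilde J),\tilde Jz\rangle_n=\lambda\|\beta\|_1\ge0$. By convexity,
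\[
\ell(\tilde J)-\ell(J)\le\langle r(\tilde J),(J-\tilde J)z\rangle_n\le6\kappa^5\theta .
\]
\end{IEEEproof}

\section{Lemma \ref{lem:stat}}
This lemma is the only place where the upper bounds use the distribution of the field.

\begin{lemma}\label{lem:stat}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $b,x\ge1$ and $0<\eta\le1$. Let $\mathcal D$ be a deterministic set of matrices with zero diagonal and spectral norm at most $b$. Suppose that $\mathcal D$ has an $\eta$-net in spectral norm with at most $e^x$ elements. Put $\varrho=b^2x/(nN)+\eta$. With probability at least $1-\PP(\cE^c)-Ce^{-x}$, the event $\cE$ holds and every $\Delta\in\mathcal D$ satisfies
\begin{equation}\label{stat}
c\|\Delta\|_\circ^2-C\varrho\le\ell(J_0+\Delta)-\ell(J_0)\le C\big(\|\Delta z\|_n^2+\varrho\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
We use the Hoeffding and Hanson--Wright inequalities \cite[Thms. 2.6.3 and 6.2.1]{HDP}. If $\xi$ has independent centered coordinates with $\E e^{s\xi_u}\le e^{\kappa s^2/2}$, then for fixed $v$ and $F$, each of
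\[
|v^T\xi|\le C\|v\|\sqrt x,\qquad|\xi^TF\xi-\E\xi^TF\xi|\le C\big(\|F\|_F\sqrt x+\|F\|_2x\big)
\]
fails with probability at most $2e^{-2x}$.

Fix $\Delta\in\mathcal D$. Stack the samples into one field on $nN$ sites, which again satisfies Assumption \ref{a1}, and put $\bar\Delta=I_n\otimes\Delta$ and $y=b\sqrt x$. Fix a set $I$ of the partition and condition on the sites outside it. The conditional means of the sites in $I$ are then fixed, and their residuals are independent. So $\bar\Delta z=v+F\xi_I$, where $v$ is fixed and $F$ consists of the columns of $\bar\Delta$ indexed by $I$.

The conditional mean of $\|F\xi_I\|^2$ is at least $\|F\|_F^2/\kappa$. Apply the two inequalities to $v^TF\xi_I$ and $\|F\xi_I\|^2$ to get
\[
\|\bar\Delta z\|^2\ge\|v\|^2+\|F\|_F^2/\kappa-Cy\big(\|v\|+\|F\|_F+y\big).
\]
It follows that
\begin{equation}\label{vF}
\|v\|+\|F\|_F\le C\big(\|\bar\Delta z\|+y\big).
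\end{equation}
The form $\xi_I^T\bar\Delta_{II}\xi_I$ has conditional mean zero, because the diagonal vanishes. Two more applications give
\[
|\xi_I^T(\bar\Delta z)_I|\le|\xi_I^Tv_I|+|\xi_I^T\bar\Delta_{II}\xi_I|\le Cy\big(\|v\|+\|F\|_F+y\big).
\]
Use (\ref{vF}), sum over the at most $\kappa$ sets $I$, and normalize. With probability at least $1-Ce^{-2x}$,
\begin{equation}\label{two}
\|\Delta\|_\circ^2\le C\big(\|\Delta z\|_n^2+\varrho\big),\qquad|\langle\xi,\Delta z\rangle_n|\le C\sqrt\varrho\,\big(\|\Delta z\|_n+\sqrt\varrho\big).
\end{equation}

Take a union bound over the net. On $\cE$ we have $\|z\|_n\le\kappa$, and $\|\xi\|_n\le C$ because $\|J_0\|_2\le\kappa$. Passing from a net point to a matrix within distance $\eta$ changes each of $\|\Delta\|_\circ$, $\|\Delta z\|_n$ and $\langle\xi,\Delta z\rangle_n$ by at most $C\eta$. Since $\eta\le\min(\varrho,\sqrt\varrho)$, (\ref{two}) holds throughout $\mathcal D$. Now (\ref{stat}) follows from (\ref{taylor}), since $r(J_0)=\xi$.
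\end{IEEEproof}

\section{Proof of Theorem \ref{thm:cons}}\label{app:cons}
\begin{lemma}\label{lem:net}
For fixed $\delta,\eta\in(0,1]$ and large $m$, the set $\cC_m(\delta)$ has an $\eta$-net in spectral norm with at most $\exp(C\delta m^2\log(e/(\delta\eta)))$ elements.
\end{lemma}
\begin{IEEEproof}
The matrix $\phi(X)$ is the upper right block of the inverse of $\left(\begin{smallmatrix}I&-X\\X^T&I\end{smallmatrix}\right)$. The latter matrix is the identity plus a skew matrix, so its inverse has norm at most one. By the resolvent identity, $\phi$ is $1$-Lipschitz in spectral norm. It is therefore enough to cover the admissible $X$ by balls of radius $\eta/2$.

Suppose $X$ has at most $s=\lceil\delta m^2\rceil$ nonzero entries. Round each entry independently and without bias to an adjacent multiple of $h=c\eta/\sqrt m$. The error has independent centered entries bounded by $h$, so its expected spectral norm is at most $Ch\sqrt m\le\eta/2$ \cite[Thm. 4.4.5]{HDP}. Hence some rounding is within $\eta/2$ of $X$. It is $h$ times an integer matrix with at most $s$ nonzero entries, whose absolute values sum to at most $\sqrt{sm}/h+s\le Cm^2/\eta$. The number of such matrices is at most
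\[
\binom{m^2}{s}2^s\binom{\lceil Cm^2/\eta\rceil+s}{s}\le\exp\big(C\delta m^2\log(e/(\delta\eta))\big).
\]
For rank at most $\sqrt m$, rounding the entries of a singular value decomposition gives a cover with $\exp(Cm^{3/2}\log(m/\eta))$ elements. This is smaller for large $m$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:cons}]
Fix $\theta$, and hence $\lambda$. Put $T=\lceil4\kappa^6/\lambda^2\rceil$ and $b=\kappa+\kappa^3/\lambda$. On $\cE$, Theorem \ref{thm:iter} places $\tilde J-J_0$ in the deterministic set
\[
\mathcal D=\Big\{\sum_{s\le T}\beta_sX_s\kz Y_s-J_0:\ \|\beta\|_1\le2\kappa^3/\lambda,\ X_s\in\cC_p(\delta),\ Y_s\in\cC_f(\delta)\Big\}.
\]
Its members have spectral norm at most $b$. Apply Lemma \ref{lem:net} at accuracy $c\theta/b$ and discretize $\beta$. For large $f$ this gives a $\theta$-net of $\mathcal D$ whose cardinality has logarithm at most
\[
CT\delta p^2\log\frac{eb}{\delta\theta}\le C\kappa T\delta\log\Big(\frac{eb}{\delta\theta}\Big)\,nN .
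\]
Neither $T$ nor $b$ depends on $\delta$. So we can choose $\delta$ small enough that this is at most $x=\theta nN/b^2$.

Lemma \ref{lem:stat} now applies with $\varrho=2\theta$. Together with Theorem \ref{thm:iter}, it gives
\[
c\|\tilde J-J_0\|_\circ^2\le\ell(\tilde J)-\ell(J_0)+C\theta\le C'\theta .
\]
Take $\theta$ to be a sufficiently small multiple of $\min(\epsilon,1)$. The algorithm makes at most $T+1$ calls to \textsc{Search}, so it runs in polynomial time.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}
\begin{IEEEproof}
We work on $\cE$ and analyze one round of Algorithm \ref{alg2}. Suppose its input has error $\alpha=\|J-J_0\|_\circ\le\alpha_0$, where $\alpha_0<1/(2\kappa)$ is a small constant.

\emph{Step 1: the factors.} Let $q$ be the number of nonzero Kronecker singular values of $J_0$. Since $\|J_0\|_\circ\le\kappa$, we have $q\le\kappa^4$. By Weyl's inequality, exactly $q$ indices are kept. If $q=0$ the output is exact, so assume $q\ge1$.

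Let $\mathcal U$ and $\mathcal V$ be the spans of the left and right singular factors of $J_0$. Any $X\in\mathcal U$ with $\|X\|_\circ\le1$ has the form $X_{ii'}=\langle J_0(i,i'),Y\rangle_\circ$ with $\|Y\|_\circ\le\kappa$. Hence its entries are bounded by $\kappa^2$, and its off-diagonal support lies in $G$. Thus $X\in\cS(D)$ for $D=\lceil\kappa^2\rceil+1$. The same holds for $\mathcal V$.

Let $X_a^*$ and $Y_a^*$ be the orthogonal projections of $U_a$ onto $\mathcal U$ and of $V_a$ onto $\mathcal V$. Projecting the first factor of $J-J_0$ onto $\mathcal U^\perp$ shows that $\sigma_a\|U_a-X_a^*\|_\circ\le\alpha$. Since $X_a^*\in\cS(D)$, the nearest point property and symmetry give
\begin{equation}\label{factors}
\|\hat X_a-X_a^*\|_\circ\le4\kappa\alpha,\qquad\|\hat Y_a-Y_a^*\|_\circ\le4\kappa\alpha .
\end{equation}
The Gram matrices of $(X_a^*)$ and $(Y_a^*)$ are $I+O(\alpha)$, so these families are bases of $\mathcal U$ and $\mathcal V$. Write $J_0=\sum_{a,b}\gamma_{ab}X_a^*\otimes Y_b^*$. Taking inner products with $U_a\otimes V_b$ gives $\gamma_{ab}=\sigma_a1_{a=b}+O(\alpha)$.

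Expanding and removing diagonals, we obtain $J_0=\bar J+E$, where
\begin{align*}
\bar J&=J^{(0)}+\sum_bW_b\kz\hat Y_b+\sum_a\hat X_a\kz W_a',&E&=\sum_a(X_a^*-\hat X_a)\kz W_a',\\
W_b&=\sum_a\gamma_{ab}X_a^*-\sigma_b\hat X_b,&W_a'&=\sum_b\gamma_{ab}(Y_b^*-\hat Y_b).
\end{align*}
The matrices $W_b$, $W_a'$ and $X_a^*-\hat X_a$ have $\|\cdot\|_\circ=O(\alpha)$. They lie in $\cS(D')$ for some $D'\ge D$ depending only on $\kappa$.

\emph{Step 2: sparse directions.} Let $U,V\in\cS(D')$. Each row of $U\kz V$ has at most $D'^2$ nonzero entries, so
\[
\|(U\kz V)z\|_n^2\le\frac{D'^2}{nN}\sum_{t,i,j}\|U\be_i\|^2\|V\be_j\|^2[Z_t]_{ij}^2 .
\]
Apply Cauchy--Schwarz in $(t,j)$, using (\ref{regular}) and $\|V\be_j\|\le C$. Together with the symmetric bound, this gives
\begin{equation}\label{sparse}
\|(U\kz V)z\|_n^2\le C\min\big(\|U\|_\circ^2\|V\|_\circ,\ \|U\|_\circ\|V\|_\circ^2\big).
\end{equation}
In particular, $\|Ez\|_n^2\le C\alpha^3$ and $\|(J^{(0)}-J_0)z\|_n^2\le C\alpha^2$. We can also fix $L$ so that $\frac\kappa2\|Qz\|_n^2\le L\|W\|_\circ^2$ for every candidate in line 7.

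\emph{Step 3: the inner loop.} Take $\mu\le1/(2\kappa^4)$. Each of the $2q$ terms of $\bar J-J^{(0)}$, multiplied by $2q\mu$, is a candidate in line 7. The minimum is at most the average over these candidates. By (\ref{taylor}) and convexity,
\begin{align*}
\ell(J'+Q)&\le\ell(J')-\mu\langle r(J'),(\bar J-J^{(0)})z\rangle_n+C\mu^2\alpha^2\\
&\le\ell\big((1-\mu)J+\mu\bar J\big)+C\mu^2\alpha^2\\
&\le(1-\mu)\ell(J)+\mu\ell(\bar J)+C\mu^2\alpha^2,
\end{align*}
where $J$ is the current inner iterate. Let $J^+$ be the last iterate, and let $\chi=(1-\mu)^{\lceil\mu^{-2}\rceil}\le\mu$. Iterating gives
\begin{equation}\label{inner}
\ell(J^+)\le\chi\,\ell(J^{(0)})+(1-\chi)\ell(\bar J)+C\mu\alpha^2 .
\end{equation}

\emph{Step 4: contraction.} Each of $J^{(0)}$, $\bar J$ and $J^+$ is a sum of at most $C_\mu$ matrices $U\kz V$, with bounded coefficients and $U,V\in\cS(D')$. The set of all such sums is deterministic. Enumerating supports and rounding entries gives it a $1/(nN)$-net with at most $\exp(C_\mu(p+f)\log M)$ elements. One application of Lemma \ref{lem:stat}, with $\varrho\le C_\mu\alpha_*^2$, therefore covers all rounds.

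Use the upper bound in (\ref{stat}) for $J^{(0)}$ and $\bar J$, and the lower bound for $J^+$. With (\ref{inner}) and Step 2, this gives
\[
\|J^+-J_0\|_\circ^2\le C(\mu\alpha^2+\alpha^3)+C_\mu\alpha_*^2 .
\]
Choose $\mu$ and $\alpha_0$ so that $C(\mu+\alpha_0)\le1/4$. For large $f$ the error stays below $\alpha_0$, and each round replaces $\alpha^2$ by at most $\alpha^2/4+C\alpha_*^2$. Theorem \ref{thm:cons} with $\epsilon=\alpha_0^2$ supplies the first input. After $\lceil\log_2(nN)\rceil$ rounds, $\|\hat J-J_0\|_\circ\le C\alpha_*$. Multiplying by $\sqrt N$ completes the proof.
\end{IEEEproof}

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}
\begin{IEEEproof}
Choose two disjoint sets of $s=2\lfloor p/4\rfloor$ rows. Let $W_0$ be the adjacency matrix of a fixed perfect matching within each set. Let $W_\pi$ be that of a matching $\pi$ between the sets. For $0<\vartheta\le1$, the Ising models $J_\pi=(W_0+\vartheta W_\pi)\otimes I_f$ satisfy the assumptions with an absolute constant $\kappa$.

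At most $2^ss^{s/2}$ permutations differ from a given one in fewer than $s/2$ places. So there are $\exp(cs\log s)$ permutations that pairwise differ in at least $s/2$ places. For these, $\|J_\pi-J_{\pi'}\|_F^2\ge2\vartheta^2fs$.

The $nf$ observed columns are independent. Let $\mu_\pi$ be their law, and let $\mu_0$ be the law at $\vartheta=0$. Write $x,y$ for the spins in the two sets and $S=\sum_ix_iy_{\pi(i)}$. Under $\mu_0$, given $y$, the variable $S$ is a sum of $s/2$ independent symmetric terms bounded by $2$. Since $\E_0e^{\vartheta S}\ge1$,
\[
\mathrm{KL}(\mu_\pi\|\mu_0)\le\log\E_0(d\mu_\pi/d\mu_0)^2\le\log\E_0e^{2\vartheta S}\le4\vartheta^2s .
\]
Take $\vartheta^2=c'\log p/(nf)$ with $c'$ small. The divergence of the whole sample is then at most $4c's\log p$, and Fano's inequality gives the claim.
\end{IEEEproof}

\section{Proof of Corollary \ref{cor:graph}}\label{app:graph}
\begin{IEEEproof}
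Apply lines 3 and 4 of Algorithm \ref{alg2} to $\hat J$. Then (\ref{factors}) holds with $\alpha\le C\alpha_*$. Fix a row $i$. For an array $\beta=(\beta_{i'b})$, define
\[
F(\beta)=\sum_{i',b}\beta_{i'b}(\be_i\be_{i'}^T)\kz Y_b^*,\qquad\hat F(\beta)=\sum_{i',b}\beta_{i'b}(\be_i\be_{i'}^T)\kz\hat Y_b .
\]
The $i$th block row of $J_0$, padded with zeros, equals $F(\beta^*)$ for $\beta^*_{i'b}=\sum_a\gamma_{ab}[X_a^*]_{ii'}$. This array involves at most $\kappa+1$ indices $i'$, and its entries are bounded by a constant $C_1$. Let $\hat\beta$ minimize $\ell(\hat F(\beta))$ under these two constraints. Enumerating supports takes polynomial time.

For feasible $\beta$, (\ref{sparse}) and $\|\be_i\be_{i'}^T\|_\circ^2=1/p$ give
\[
\|F(\beta)z\|_n^2\le C/p,\qquad\|(\hat F(\beta)-F(\beta))z\|_n^2\le C\alpha_*/p .
\]
By the first bound and (\ref{regular}), the restriction of $r(F(\beta))$ to row $i$ has squared norm at most $C/p$. Hence (\ref{taylor}) gives $|\ell(\hat F(\beta))-\ell(F(\beta))|\le C\sqrt{\alpha_*}/p$. The loss is additive over block rows. So for $\Delta=F(\hat\beta)-F(\beta^*)$,
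\[
\ell(J_0+\Delta)-\ell(J_0)=\ell(F(\hat\beta))-\ell(F(\beta^*))\le C\sqrt{\alpha_*}/p .
\]

For every $i$, the matrix $\Delta$ is a sum of at most $2\kappa+2$ terms $(\be_i\be_{i'}^T)\kz Y$, with $Y\in\mathcal V$ and $\|Y\|_\circ\le C$. The set of such sums is deterministic and has a $1/(nN)$-net with at most $M^C$ elements. Lemma \ref{lem:stat} yields, for all $i$ at once,
\[
\sum_{i'}\|\Delta(i,i')\|_\circ^2=p\|\Delta\|_\circ^2\le C\sqrt{\alpha_*}+\frac{C\log M}{nf}\le C'\sqrt{\alpha_*}.
\]
Therefore $\|\sum_b\hat\beta_{i'b}\hat Y_b\|_\circ$ is within $C\alpha_*^{1/4}$ of $\omega_{ii'}$ for all $i'\ne i$. Exchanging rows and columns gives the column strengths.
\end{IEEEproof}

\end{document}
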